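# THE CRYSTALLOGRAPHIC RESTRICTION AS A COST OF EXACT PATH INTEGRATION WITH FEW SELF-MOTION CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theory of grid cells models path integration as composition in a finite group, carried out by a squared-ReLU recurrent network. It assumes that the neural codes are group orbits, and it obtains hexagonal tuning by building six headings into the group. We allow arbitrary injective state codes and limit only the number $d$ of channels that carry self-motion.

For each fixed $d$, we determine up to a polynomial the least width needed to integrate all movements of any finite group exactly. It is governed by the smallest index of a normal subgroup that embeds equivariantly in a $d$-dimensional torus.

For planar navigation we find the exact order. Fix $m\ge3$ headings and take a prime resolution $p\equiv\pm1 \pmod m$. With two displacement channels and a heading-independent linear readout of position, the optimal width is $\Theta(p^{1-2/\varphi(m)})$, where $\varphi$ is Euler's function. It is bounded precisely when $m\in\{3,4,6\}$. In the corresponding 3D problem, tetrahedral and octahedral rotations cost $\Theta(1)$ neurons and icosahedral rotations cost $\Theta(\sqrt p)$.

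## 1 INTRODUCTION

A navigating animal keeps track of many possible poses using a few signals, such as speed and angular velocity. This paper asks which spaces a small circuit can navigate through such a narrow input.

Anonymous (2026), building on Marchetti et al. (2026), formalize path integration as *sequential group composition* (SGC). They construct an exact recurrent network for every finite group, with one module for each irreducible representation (irrep) in the code. For the planar group $C_n^2\rtimes C_6$, its neurons resemble grid cells and its width is asymptotically optimal.

Two things limit this account. First, optimality is relative to a prescribed code. The lower bound is the dimension spanned by that code, so it says nothing once states may be labeled by a few real numbers. Second, the number of headings is an input to the theory. Its Appendix B.1 observes that special resolutions admit rotations of orders other than $2,3,4,6$, and the construction handles those equally well.

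We address both points by optimizing over codes as well as weights. Our contributions are:

1. For a fixed number of channels, we determine the optimal width of exact SGC on every finite group, up to a polynomial (Section 3).
2. For groups of translations and rotations with a position readout, and one displacement channel per spatial dimension, we determine it up to a constant, at every speed limit (Section 3).
3. In the plane, we deduce that three channels support bounded width for $m\ge3$ headings only when $m\in\{3,4,6\}$ (Section 4).
4. In 3D, we find the cost of icosahedral symmetry and the number of channels that removes it (Section 5).

Overall, the classical restriction on the symmetries of a lattice reappears as a restriction on small circuits, although their codes are not assumed to be periodic, continuous, or equivariant.

## 2 Path Integration with Unrestricted Codes

We use the architecture of Anonymous (2026), with $H\ge1$ hidden neurons and $\sigma(t)=\max(0,t)^2$:

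$$
\begin{aligned}
h^{(1)}&=\sigma\big(W_{\rm in}\,x_{\rm allo}(g_0)+W_{\rm drive}\,x_{\rm ego}(g_1)\big),\\
h^{(t)}&=\sigma\big(W_{\rm mix}\,h^{(t-1)}+W_{\rm drive}\,x_{\rm ego}(g_t)\big).
\end{aligned}\tag{1}
$$

**Codes.** Let $G$ be a finite group. The allocentric code $x_{\rm allo}$ is any injective map from $G$ to a Euclidean space of any dimension. The egocentric code is any map $x_{\rm ego}:G\to\mathbb R^d$. We call $d$ the number of *channels*. Codes and weights may have unlimited magnitude and precision.

**Optimal width.** The network is *exact* if

$$W_{\rm out}h^{(t)}=x_{\rm allo}(g_0g_1\cdots g_t)$$

for all $t\ge1$ and all $g_0,\dots,g_t\in G$. We write $w_d(G)$ for the least width of an exact network with $d$ channels, over all codes and weights.

## 3 The Optimal Width of a Path-Integrating Circuit

Write $\mathbb T=\mathbb R/\mathbb Z$. Call a normal subgroup $A$ of $G$ *$d$-toral* if there are a homomorphism $R:G\to GL_d(\mathbb Z)$ and an injective homomorphism $j:A\to\mathbb T^d$ such that

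$$j(gag^{-1})=R(g)\,j(a)\qquad(g\in G,\ a\in A).$$

Thus $A$ consists of translations of a $d$-torus, and $G$ acts on them by lattice symmetries. The *crystallographic index* $\iota_d(G)$ is the least index of a $d$-toral subgroup. The trivial subgroup qualifies, so $\iota_d(G)\le|G|$.

**Theorem 3.1.** *For each $d\ge1$ there are constants $c_d,C_d>0$ such that every finite group satisfies*

$$\tfrac12\,\iota_d(G)^{c_d}\ \le\ w_d(G)\ \le\ C_d\,\iota_d(G)^2.$$

The same $d$ appears on both sides. In particular, a family of groups has bounded width with $d$ channels exactly when $\iota_d$ is bounded on it. See Sections A and C for the proof.

**Groups of translations and rotations.** For navigation groups we can say more. Fix an algebraic integer $\eta$ of degree $r$ and a finite group $B\le GL_s(\mathbb Z[\eta])$. Assume that

$$\nu\eta I\ \text{ is an integer combination of elements of }B,\ \text{ for some integer }\nu\ge1.\tag{2}$$

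Let $p$ be a prime with a ring homomorphism $\mathbb Z[\eta]\to\mathbb F_p$, written $\alpha\mapsto\bar\alpha$. Then $B$ acts on $\mathbb F_p^s$, and we set

$$G=\mathbb F_p^s\rtimes B,\qquad(\tau,b)(y,b')=(\tau+by,\ bb').$$

For a nonempty set $Y\subseteq\mathbb F_p^s$ of displacements, we use three terms.

- A network is *exact on $Y$* if it is exact for all initial states and all sequences of movements from $Y\times B$.
- It has *$d$ displacement channels* if the vectors $x_{\rm ego}(y,1)$, $y\in Y$, lie in an affine subspace of dimension at most $d$. Turns may use further channels.
- It has a *position readout* if some linear image of $x_{\rm allo}(\tau,b)$ depends only on $\tau$ and determines $\tau$.

**Theorem 3.2.** *In this setting the following hold, with constants depending only on $B$, $\eta$ and $d\ge1$.*

*(a) A network that is exact on $Y$, has a position readout, and has $d$ displacement channels satisfies*

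$$H\ \ge\ c\,|Y|^{1/d}\,p^{-1/r}.$$

*(b) If $d=s$ and $Y=\{-v,\dots,v\}^s$ with $1\le v<p/2$, the least width of such a network is*

$$\Theta\big(1+v\,p^{-1/r}\big).$$

*The upper bound uses the $s$ coordinates of the displacement and one turn channel as its input.*

See Sections A and D for the proof.

**Why does the number of channels matter?** A scalar readout orders the states. Start two copies of the network at different states, move both by $y$, and compare their readouts. Since $y$ enters through $d$ real numbers, $k$ such comparisons have only $O(k^d)$ outcomes at fixed width. The probability that a random comparison distinguishes two movements therefore defines a geometry of dimension at most $d$. We choose the comparisons so that this geometry is invariant under rotations, and then recover a lattice from it.

## 4 The Crystallographic Restriction in 2D Navigation

Fix $m\ge3$ and put $\eta=2\cos(2\pi/m)$, which has degree $r=\varphi(m)/2$. In the basis given by unit steps along two consecutive headings, rotation by $2\pi/m$ is

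$$R_m=\begin{pmatrix}0&-1\\1&\eta\end{pmatrix},\qquad R_m+R_m^{-1}=\eta I.$$

So (2) holds. For each prime $p\equiv\pm1\pmod m$, an element $\zeta\in\mathbb F_{p^2}$ of order $m$ has $\zeta+\zeta^{-1}\in\mathbb F_p$. Taking this as $\bar\eta$ defines $G_{p,m}=C_p^2\rtimes C_m$. For $m=3,4,6$ these are groups studied by Anonymous (2026).

**Corollary 4.1.** *Fix $m\ge3$. With two displacement channels and a position readout, the optimal width for exact SGC on $G_{p,m}$ is $\Theta(p^{1-2/\varphi(m)})$.*

This is Theorem 3.2(b) with $v=(p-1)/2$.

| Headings $m$ | All movements | Speed limit $v$ |
|---|---|---|
| 3, 4, 6 | $\Theta(1)$ | $\Theta(1)$ |
| 5, 8, 10, 12 | $\Theta(p^{1/2})$ | $\Theta(1+v/p^{1/2})$ |
| 7, 9, 14, 18 | $\Theta(p^{2/3})$ | $\Theta(1+v/p^{1/3})$ |

The gap between constant and polynomial width persists without a position readout.

**Corollary 4.2.** *Let $m\ge3$ and let $p\equiv\pm1\pmod m$ be prime. Then*

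$$w_d(G_{p,m})\le C_d\,m^2\ \text{ if } d\ge\varphi(m),\qquad w_d(G_{p,m})\ge\tfrac12|G_{p,m}|^{c_d}\ \text{ if } d<\varphi(m).$$

See Section E for the proof. Planar motion has three degrees of freedom, and for $m\ge3$ we have $\varphi(m)\le3$ only when $m\in\{3,4,6\}$. Six is thus the largest number of headings that three channels support at a width independent of resolution.

Any network can be regarded as having $H$ channels, by using $W_{\rm drive}x_{\rm ego}$ as its code. So even with no limit on channels, an exact network has $H\ge\varphi(m)$ once $p$ is large enough in terms of $m$.

## 5 The Cost of Rotational Symmetry in 3D Navigation

The tetrahedral and octahedral groups lie in $GL_3(\mathbb Z)$, so they have $r=1$.

The icosahedral group $A_5$ lies in $GL_3(\mathbb Z[\eta])$ with $\eta=(1+\sqrt5)/2$, in a basis of simple roots. Its twelve rotations by $72^\circ$ form a conjugacy class and have trace $\eta$. By Schur's lemma their sum is $4\eta I$, so (2) holds with $r=2$. Every prime $p\equiv\pm1\pmod5$ is admissible.

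**Corollary 5.1.** *Consider exact SGC on $C_p^3\rtimes B$ with a position readout. With three displacement channels, the optimal width is $\Theta(1)$ for $B=A_4,S_4$ and $\Theta(\sqrt p)$ for $B=A_5$. For $A_5$, bounded width is possible exactly when there are at least six displacement channels.*

The first statement is Theorem 3.2(b). For $d\le5$, part (a) gives $H\ge c\,p^{3/d-1/2}$, which is unbounded. Section E gives the six-channel network. Thus the two 3D rotation groups used by Anonymous (2026) are exactly the Platonic rotation groups that are cheap to integrate from a three-component displacement signal.

## 6 DISCUSSION

**Relationship to existing work.** Anonymous (2026) and Marchetti et al. (2026) bound width for prescribed orbit codes, and Shutman et al. (2025) relate width to tensor rank for one-hot codes. Gao et al. (2021) and Dorrell et al. (2023) assume that movements act linearly on the code. Our lower bounds make none of these assumptions. They are consistent with the irrep construction, which requires an egocentric code spanning at least $n_\rho^2$ dimensions for each irrep $\rho$ of dimension $n_\rho$ that it uses.

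The closest mathematical work shows that subsets of finite groups with bounded VC-dimension are approximated by unions of translates of Bohr sets (Conant et al., 2022; Conant & Terry, 2025). We instead embed a subgroup exactly and equivariantly, in a torus whose dimension is the number of channels.

Several proof ideas are borrowed. The packing argument is Dudley's (1978), and Alon et al. (2019) use packing to find approximate symmetries. Applying the Nikolov–Segal theorem to invariant lengths follows Nikolov et al. (2018). Lemma B.2 adapts Bogolyubov's argument, Lemma C.4 is an equivariant statement in the style of Freiman's theorem (see Tao & Vu, 2006, for both), and Lemma D.1 follows Warren (1968).

**Limitations and extensions.** The exponent $c_d$ is small, and we have not determined the best exponents in Theorem 3.1. Our constructions use sawtooth codes and can have large weights, and we make no claim about their tolerance to noise. The results select the symmetry group; they do not force particular tuning curves. Finally, Theorem 3.2(b) shows that the restriction disappears for slow movement, when $v=O(p^{1/r})$.

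**Conclusion.** When codes are free, the cost of exact path integration is controlled by whether the translations and their symmetries fit in a torus with one dimension per self-motion channel.

## A Explicit Circuits

Throughout the appendices, $\{x\}$ is the fractional part of $x$ and $\|x\|$ is its distance to $\mathbb Z$. A vector-valued function on a finite set of reals has *$P$ pieces* if the set splits into $P$ consecutive blocks on each of which the function is affine.

**Lemma A.1.** *Suppose the constant $1$ is a linear function of $x_{\rm allo}(g)$. Suppose also that, for all states $g$ and allowed movements $g'$,*

$$x_{\rm allo}(gg')=\sum_i\phi_i(t_i),$$

*where each $t_i$ is a linear function of $(x_{\rm allo}(g),x_{\rm ego}(g'))$ and the $\phi_i$ have $P$ pieces in total. Then width $3P$ suffices.*

*Proof.* Treat the blocks of $\phi_i$ from left to right. Place three distinct knots $\kappa$ below the current block and above the previous one. The functions $\sigma(t-\kappa)$ vanish on earlier blocks and span all quadratics on the current block. They can therefore correct the quadratic left by earlier knots to the required affine function.

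This gives a network for one step, with the constant supplying the biases. Setting $W_{\rm mix}=W_{\rm in}W_{\rm out}$, as in Anonymous (2026), gives exactness at all times by induction. □

**Gating.** Suppose the code contains a one-hot vector for a label $q$. Adding a sufficiently large multiple of $\mathbf 1[q\ne q_0]$ to $t_i$ moves all cases with $q\ne q_0$ into one extra block, where we set $\phi_i=0$. We may thus use different scalars for each value of $q$.

**Upper bound in Theorem 3.1.** Let $A$ be $d$-toral of index $J$, with coset representatives $g_1,\dots,g_J$. By the Jordan–Zassenhaus theorem, $GL_d(\mathbb Z)$ has finitely many conjugacy classes of finite subgroups. After a change of basis, the matrices $R_q=R(g_q)$ therefore have entries $O_d(1)$.

Represent $ag_q$ by $(\tau,q)$, where $\tau\in[0,1)^d$ represents $j(a)$. The product of $(\tau,q)$ and $(\tau',q')$ has torus coordinate

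$$\{\tau+R_q\tau'+c_{q,q'}\},$$

where the vector $c_{q,q'}$ and the new coset depend only on $(q,q')$.

Let $x_{\rm allo}$ consist of $\tau$ and the one-hot vector of $q$. Let $x_{\rm ego}=\tau'+q'w$, with $w\in\mathbb R^d$ chosen so that every coordinate of every $R_qw$ is large in absolute value. For each $q$ and $i$, use the gated scalar

$$t=\tau_i+(R_qx_{\rm ego})_i=(\tau+R_q\tau')_i+q'(R_qw)_i.$$

Different values of $q'$ place $t$ in disjoint intervals of length $O_d(1)$. Hence the new $i$th coordinate and the new one-hot vector are functions of $t$ with $O_d(J)$ pieces. Read the one-hot vector from $i=1$. Lemma A.1 gives width $O_d(J^2)$. □

**Upper bound in Theorem 3.2(b).** Among the $p$ points $(\gamma\bar\eta^{\,l}/p)_{0\le l<r}\in\mathbb T^r$, $\gamma\in\mathbb F_p$, two are within $O(p^{-1/r})$. Their difference gives $\gamma\ne0$ such that

$$\|\gamma\bar\alpha/p\|=O_\alpha(p^{-1/r})\qquad\text{for each }\alpha\in\mathbb Z[\eta].$$

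Encode $(\tau,b)$ by the numbers $X_{il}=\{\gamma\bar\eta^{\,l}\tau_i/p\}$ and the one-hot vector of $b$. The $X_{i0}$ form a position readout. At heading $b$, a displacement $y$ acts by

$$X_{il}\longmapsto\Big\{X_{il}+\sum_k\beta_ky_k\Big\},\qquad\beta_k\equiv\gamma\,\overline{\eta^{l}b_{ik}}/p\pmod 1,$$

and we may take $|\beta_k|=O(p^{-1/r})$. The argument of the fractional part ranges over an interval of length $O(1+vp^{-1/r})$, which bounds the number of pieces.

There are $sr|B|$ such gated scalars. One more scalar, combining the heading label with the turn label, updates the heading with $|B|^2$ pieces. Apply Lemma A.1. □

## B Lengths from Comparisons

A *length* on a group is a function $\ell\ge0$ with $\ell(1)=0$, $\ell(y^{-1})=\ell(y)$ and $\ell(yz)\le\ell(y)+\ell(z)$.

Fix any total order on a nontrivial finite group $G$. A *comparison* is a function

$$T_{a,a',u}(y)=\mathbf 1[ayu<a'yu],\qquad a\ne a'.$$

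For uniform $u\in G$, put $\lambda_{a,a'}(y)=\Pr_u[T_{a,a',u}(y)\ne T_{a,a',u}(1)]$. Changing the variable $u$ gives

$$\Pr_u[T_{a,a',u}(y)\ne T_{a,a',u}(z)]=\lambda_{a,a'}(yz^{-1}),\qquad\lambda_{a,a'}(gyg^{-1})=\lambda_{ag,a'g}(y).\tag{3}$$

The first identity shows that $\lambda_{a,a'}$ is a length. We call these lengths *basic*, and their convex combinations *comparison lengths*. An element is *visible* if some basic length is at least $1/4$ on it. By (3), conjugates of visible elements are visible.

**Lemma B.1.** *Every nontrivial subgroup $K$ contains a visible element.*

*Proof.* Let $n=|K|$. Choose $a,y\in K$, $x\in K\setminus\{1\}$ and $u\in G$ independently and uniformly. Given $x$ and $u$, the elements $a$ and $ay$ are independent. So $T_{a,xa,u}(y)\ne T_{a,xa,u}(1)$ with probability

$$2q(1-q)\ge\min(q,1-q),\qquad q=\Pr_a[au<xau].$$

Let $L$ consist of the $\lfloor n/2\rfloor$ elements $a\in K$ with smallest $au$. Left multiplication by $x$ moves equally many elements out of $L$ and into $L$. Hence $\min(q,1-q)\ge|xL\setminus L|/n$. The mean of this over $x$ is

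$$\frac{|L|(n-|L|)}{n(n-1)}\ge\frac14.$$

Thus $\mathbb E\,\lambda_{a,xa}(y)\ge1/4$. □

A character $\xi:A\to\mathbb T$ is *$L$-Lipschitz* if $\|\xi(y)\|\le L\ell(y)$ for all $y$.

**Lemma B.2.** *Let $\ell$ be a length on a finite Abelian group $A$. Suppose every nontrivial subgroup has an element of length at least $\epsilon$, and $\{\ell\le\epsilon/8\}$ has density at least $\delta$. Then the $L$-Lipschitz characters generate $\widehat A$, for $L=8/(\delta^2\epsilon)$.*

*Proof.* Let $\psi=\max(0,1-4\ell/\epsilon)$, with mean $\mu\ge\delta/2$. Since $\psi$ is even, its normalized Fourier coefficients are real. Call $\xi$ *large* if $|\widehat\psi(\xi)|\ge\mu^2/2$. Translation by $y$ changes $\psi$ by at most $4\ell(y)/\epsilon$, so

$$4\|\xi(y)\|\,|\widehat\psi(\xi)|\le|e^{2\pi i\xi(y)}-1|\,|\widehat\psi(\xi)|\le4\ell(y)/\epsilon.$$

Large characters are therefore $L$-Lipschitz. If they all vanish at $y$, Parseval's identity gives

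$$(\psi*\psi*\psi*\psi)(y)\ge\mu^4-(\mu^2/2)^2\,\mathbb E\psi^2>0.$$

Then $y$ is a sum of four elements of length below $\epsilon/4$. The common kernel of the large characters is thus a subgroup on which $\ell<\epsilon$. It is trivial, so they generate $\widehat A$. □

## C The Lower Bound for Every Finite Group

Assume $G\ne1$ and take an exact network with $d$ channels. Choose a linear functional that is injective on $x_{\rm allo}(G)$, and order $G$ by its values. We use two published results.

- **Sign vectors** (Warren, 1968; Goldberg & Jerrum, 1995). For $n\ge d$, any $n$ real polynomials of degree at most $D$ in $d$ variables realize at most $(8eDn/d)^d$ vectors in $\{-,0,+\}^n$. For $D\le4$, the bound $(100n)^d$ follows for every $n\ge1$.
- **Commutator width** (Nikolov & Segal, 2012, Theorem 1.2). There is an absolute constant $\kappa$ such that, in any finite group $\Gamma=\langle y,z\rangle$, each element of $[\Gamma,\Gamma]$ is a product of at most $\kappa$ commutators $[x,w]$ with $x\in\Gamma$ and $w\in\{y^{\pm1},z^{\pm1}\}$. This rests on the classification of finite simple groups.

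### C.1 A geometry of small dimension

**Lemma C.1.** *Any $k\ge1$ comparisons have at most $(M_0k)^d$ joint outcomes as $y$ ranges over $G$, where $M_0=300(200H)^{2d}$.*

*Proof.* To evaluate $T_{a,a',u}$, run the network from $a$ and from $a'$. Let the first input be a variable $e\in\mathbb R^d$ and the second be $x_{\rm ego}(u)$.

The $2H$ first-step preactivations are affine in $e$ and have at most $(200H)^d$ sign vectors. Given those signs, the $2H$ second-step preactivations are quadratics, again with at most $(200H)^d$ sign vectors. Given both sets of signs, the difference of the readouts is a polynomial of degree at most four.

So the comparison is determined by the signs, at $e=x_{\rm ego}(y)$, of at most $3(200H)^{2d}$ polynomials of degree at most four. Apply the sign bound to the union of the $k$ lists. □

Put $M=9d^2M_0$.

**Lemma C.2.** *Let $\ell$ be a comparison length and $0<\epsilon\le1$. A set whose distinct elements satisfy $\ell(yz^{-1})>\epsilon$ has size at most $(M/\epsilon)^{d+1/2}$. Consequently $\{\ell\le\epsilon\}$ has density at least $(\epsilon/M)^{d+1/2}$ in every subgroup.*

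*Proof.* Let the set have size $P$; we may assume $P\ge3$. Draw $\lceil2\ln P/\epsilon\rceil$ independent comparisons from the distribution defining $\ell$. By (3) and a union bound, they distinguish all pairs with positive probability. Thus $P\le(3M_0\ln P/\epsilon)^d$.

Now use $\ln P\le tP^{1/t}$ with $t=d(2d+1)\le3d^2$. This gives $P^{2d/(2d+1)}\le(M/\epsilon)^d$, the first claim. For the second, the balls around a maximal separated subset of the subgroup cover it. □

### C.2 One length that detects every subgroup

**Lemma C.3.** *Let $\epsilon_0=1/(8M^4)$. There is a conjugation-invariant comparison length $\ell$ that is at least $\epsilon_0$ on every visible element.*

*Proof.* It suffices to find such a length without invariance, because by (3) we can then average it over conjugation. Suppose none exists. By the minimax theorem, there is a distribution on visible elements under which every basic length has mean below $\epsilon_0$.

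Draw $y_1,\dots,y_k$ independently from it, with $k=M^2$. Choose a basic length $\lambda_i$, depending only on $y_i$, with $\lambda_i(y_i)\ge1/4$. By independence, some outcome satisfies

$$\sum_{i<j}\lambda_i(y_j)<k^2\epsilon_0/2=1/16.$$

Consider the $2^k$ words $y_k^{e_k}\cdots y_1^{e_1}$ with $e\in\{0,1\}^k$. Let $w,w'$ be two of them, and let $i$ be the least index where their exponents differ. Then $ww'^{-1}=xy_i^{\pm1}x'^{-1}$, where each of $x,x'$ is a product of some of the $y_j$, $j>i$, with no index repeated. So $\lambda_i(ww'^{-1})>1/4-2/16=1/8$.

The words are therefore more than $1/(8k)$ apart for the comparison length $k^{-1}\sum_i\lambda_i$. Lemma C.2 gives $2^{M^2}\le(2M)^{3d+3/2}$. This is false, since $2M\le2^M$ and $M\ge9d$. □

### C.3 Recovering a lattice

Write $n\Sigma$ for the $n$-fold sumset of $\Sigma$.

**Lemma C.4.** *Let $G$ act by automorphisms on a finite Abelian group $X$. Let $\Sigma$ be an invariant symmetric generating set containing $0$. Suppose $|n\Sigma|\le Pn^{d+1/2}$ for all $n\ge1$, where $P\ge2$ is an integer. Then there are an invariant subgroup $F$ with $|F|\le P^{O_d(1)}$, a lattice $\Lambda$ of rank at most $d$ with a $G$-action, and an equivariant surjection $\Lambda\to X/F$.*

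*Proof.* **Choosing a scale.** Call a tuple in $\Sigma$ *$n$-free* if it satisfies no nontrivial integer relation with coefficients in $[-n,n]$. Let $k(n)$ be the greatest length of such a tuple. An $n$-free tuple of length $d+1$ forces

$$(n+1)^{d+1}\le P((d+1)n)^{d+1/2}.$$

Hence $k(n)\le d$ for $n\ge n_0=P^2(d+1)^{2d+1}$.

Set $n_{i+1}=(d+1)n_i^{d+2}$. Since $k$ is nonincreasing, $k(n_i)=k(n_{i+1})$ for some $i\le d$. Put $n=n_i\le P^{O_d(1)}$, and fix an $n_{i+1}$-free tuple $\xi_1,\dots,\xi_k$ of length $k=k(n)$. By maximality, every $\xi\in\Sigma$ satisfies a relation

$$c_\xi\,\xi=\sum_jc_{\xi j}\,\xi_j,\qquad1\le c_\xi\le n,\quad|c_{\xi j}|\le n.\tag{4}$$

For $\xi=\xi_j$ use the relation $\xi_j=\xi_j$. Define $\theta(\xi)=(c_{\xi j}/c_\xi)_j\in\mathbb Q^k$.

**The lattice.** Let $\widetilde X$ be the Abelian group with generators $[\xi]$, $\xi\in\Sigma$, subject to all relations valid in $X$ that have at most $d+1$ nonzero coefficients, each in $[-n,n]$. This family of relations is $G$-invariant. So $G$ acts on $\widetilde X$, and the surjection $\widetilde X\to X$ is equivariant.

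The relations (4) hold in $\widetilde X$, so its rank is at most $k$. Let $\Lambda$ be its quotient by its torsion subgroup, and let $F$ be the image of that subgroup in $X$. It remains to bound $|F|$.

**The torsion.** Take a defining relation $\sum a_\xi\xi=0$. Multiply it by the product of the $c_\xi$ over its support, and substitute (4). The result is an integer relation among the $\xi_j$ with coefficients at most $(d+1)n^{d+2}=n_{i+1}$ in absolute value. It must be trivial, so $\sum a_\xi\theta(\xi)=0$. Thus $\theta$ extends to a homomorphism $\widetilde X\to\mathbb Q^k$.

By (4), every element of $\widetilde X$ has the form

$$\sum_\xi b_\xi[\xi]+\sum_jz_j[\xi_j],\qquad0\le b_\xi<n.$$

On a torsion element $\theta$ vanishes, which forces $|z_j|\le|\Sigma|n^2\le Pn^2$. Hence $F\subseteq((d+1)Pn^2)\Sigma$, and the growth hypothesis bounds $|F|$. □

### C.4 Proof of the lower bound in Theorem 3.1

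Take $\ell$ from Lemma C.3. By Lemma B.1, every nontrivial subgroup has an element of length at least $\epsilon_0$.

Let $y,z$ have length at most $\epsilon_1=\epsilon_0/(4\kappa)$. Conjugation invariance gives $\ell([x,w])\le2\ell(w)$. By the commutator width theorem, the derived subgroup of $\langle y,z\rangle$ lies in $\{\ell\le\epsilon_0/2\}$, so it is trivial. Thus $\{\ell\le\epsilon_1\}$ generates an Abelian normal subgroup $A_0$. Lemma C.2 gives $[G:A_0]\le M^{O_d(1)}$.

By Lemmas C.2 and B.2, the set $\Sigma$ of $L$-Lipschitz characters generates $X=\widehat{A_0}$ for some $1\le L\le M^{O_d(1)}$. This set is symmetric, contains $0$, and is $G$-invariant.

Each $\xi\in n\Sigma$ is $nL$-Lipschitz. So $\cos(2\pi\xi)\ge1/2$ on the ball $\{\ell\le1/(6nL)\}$ in $A_0$. If this ball has density $\beta$, its indicator has a Fourier coefficient of modulus at least $\beta/2$ at each such $\xi$. Parseval's identity and Lemma C.2 give

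$$|n\Sigma|\le4/\beta\le4(6MLn)^{d+1/2}.$$

Apply Lemma C.4, and let $A\le A_0$ be the annihilator of $F$. Then $A$ is normal in $G$, $[A_0:A]=|F|$, and $\widehat A=X/F$. Dualizing $\Lambda\to\widehat A$ embeds $A$ equivariantly in $\operatorname{Hom}(\Lambda,\mathbb T)$, a torus of dimension at most $d$. After padding with trivial coordinates, $A$ is $d$-toral. Therefore

$$\iota_d(G)\le M^{O_d(1)}\le(2H)^{O_d(1)}.\qquad\square$$

## D The Sharp Lower Bound for Navigation Groups

A position readout lets us compare states after one step. For one step, the count of outcomes can be made sharp in $H$.

**Lemma D.1.** *Let each of $f_1,\dots,f_k:\mathbb R^d\to\mathbb R$ be a linear combination of at most $2H$ squared ReLUs of affine functions. Together they realize $O_d((kH)^d)$ sign vectors in $\{-,+\}^k$.*

*Proof.* Choose a witness for each realized sign vector, and choose $\delta_i>0$ smaller than $|f_i|$ at all witnesses. A locally Lipschitz image of $\mathbb R^d$ in $\mathbb R^{d+1}$ has measure zero. For generic $\delta$, no point therefore satisfies $|f_i|=\delta_i$ for $d+1$ indices.

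For a realized sign vector $\varepsilon$, let $Q_\varepsilon=\{\varepsilon_if_i\ge\delta_i\text{ for all }i\}$. These sets are nonempty and disjoint. Choose a maximal $I$ such that

$$Z=\{\varepsilon_if_i=\delta_i\text{ for }i\in I\}$$

meets $Q_\varepsilon$. Then $|I|\le d$. By maximality, the other inequalities are strict on $Z\cap Q_\varepsilon$. That set is thus open and closed in $Z$, and contains a component of $Z$. There are at most $(2k+1)^d$ possible sets $Z$, so it suffices to show that each has $O_d(H^d)$ components.

The at most $2dH$ affine functions involved in $Z$ divide $\mathbb R^d$ into $O_d(H^d)$ relatively open faces. On a face $\Phi$, the equations of $Z$ are polynomials of degree at most two. They define a variety $V_\Phi$ in the affine hull of $\Phi$, which has at most $2\cdot3^{d-1}$ components (Milnor, 1964).

Let $D$ be a component of $Z$. It is closed, and it is open in $Z$ because $Z$ is semialgebraic. Choose a face $\Phi$ of least dimension that meets $D$. Then $D\cap\Phi=D\cap\overline\Phi$ is open and closed in $V_\Phi$. So $D$ contains a component of some $V_\Phi$, and the bound follows. □

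**Proof of Theorem 3.2(a).** Put $n=p^{1/r}$ and $A=\mathbb F_p^s$. A generic functional of the position readout gives an injective function $F:A\to\mathbb R$. Order $A$ by $F$, and use the basic lengths of this order.

*Step 1: a rotation-invariant length.* Set $K_0=A$. Given a subspace $K_i\ne0$, Lemma B.1 provides a basic length $\lambda_i$ that reaches $1/4$ on $K_i$. Let $K_{i+1}$ be the span of those lines through $0$ in $K_i$ on which $\lambda_i<1/(4s)$ everywhere. Then $\lambda_i<1/4$ on $K_{i+1}$, so $K_{i+1}\ne K_i$. The chain reaches $0$ within $s$ steps.

Let $\ell(y)$ be the average of $\lambda_i(by)$ over these $i$ and over $b\in B$. This length is $B$-invariant. Every line lies in some $K_i$ but not in $K_{i+1}$. Hence every nonzero subgroup has an element of length at least $\epsilon=1/(4s^2|B|)$.

*Step 2: nonzero displacements are not too short.* Let $\theta=\overline{\nu\eta}$. By (2) and invariance, $\ell(\theta z)=O(\ell(z))$. We claim that

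$$\text{every element of }\mathbb F_p\text{ equals }\sum_{l<r}c_l\theta^l\text{ for some integers }c_l=O(n).\tag{5}$$

Identify $\mathbb Z[\nu\eta]$ with $\mathbb Z^r$ using its power basis. By pigeonhole, some nonzero $\alpha$ with coefficients in $[-n,n]$ maps to $0$ in $\mathbb F_p$. The $r$ vectors $\alpha(\nu\eta)^l$, $l<r$, are independent, lie in the kernel, and have size $O(n)$. Reducing modulo their integer span proves (5).

For $z\ne0$, some multiple of $z$ has length at least $\epsilon$. By (5),

$$\ell(z)\ge c_0/n\qquad(z\ne0)\tag{6}$$

for a constant $c_0>0$.

*Step 3: few displacements are short.* For $t\ge1$, let $S_t=\{z:\ell(z)\le t/n\}$. We claim that $|S_t|\le(2t)^{O(1)}$.

Let $K$ be the span of $S_t$, with a basis $z_1,\dots,z_j$ chosen from $S_t$. By (5), each element of $K$ is $\sum_{i,l}c_{il}\theta^lz_i$ with $c_{il}=O(n)$. Divide this range of coefficients into $O(t^{rs})$ cubes whose side is a small constant times $n/t$. Two elements from one cube differ by length at most $\epsilon/8$. So $\{\ell\le\epsilon/8\}$ has density $\Omega(t^{-rs})$ in $K$.

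By Lemma B.2, $\widehat K$ has a basis of $L$-Lipschitz characters, with $1\le L=O(t^{2rs})$. For such a character $\xi$ and any $z\in S_t$, the point $(\theta^l\xi(z))_{l<r}\in\mathbb T^r$ is within $O(Lt/n)$ of $0$.

On the other hand, every nonzero $x\in\frac1p\mathbb Z/\mathbb Z$ has a multiple at distance at least $1/3$ from $0$. By (5), $\max_l\|\theta^lx\|=\Omega(1/n)$. Distinct values of $\xi(z)$ therefore give points that are $\Omega(1/n)$ apart. So $\xi$ takes $O((Lt)^r)$ values on $S_t$. At most $s$ such characters determine $z$, which proves the claim.

*Step 4: counting outcomes.* Let $k=\lceil Cn\rceil$. By (6) and Step 3,

$$\sum_{z\ne0}e^{-k\ell(z)}\le\sum_{j\ge0}|S_{j+1}|\,e^{-C\max(j,c_0)}\le1$$

when the constant $C$ is large enough.

Draw $k$ independent tests from the distribution defining $\ell$. Each has the form

$$y\longmapsto\mathbf 1[F(a+by)<F(a'+by)],\qquad a\ne a',$$

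and distinguishes $y$ from $y'$ with probability $\ell(y-y')$. The expected number of ordered pairs in $Y^2$ with identical outcomes, including equal pairs, is at most $2|Y|$. By Cauchy–Schwarz, some choice of tests has at least $|Y|/2$ outcomes on $Y$.

The network evaluates each test by applying the movement $(y,1)$ to the states $(a,b)$ and $(a',b)$. The difference of the readouts is a combination of $2H$ squared ReLUs on the displacement input space, which has dimension at most $d$. It is nonzero for $y\in Y$ because $F$ is injective. Lemma D.1 gives

$$|Y|/2=O((nH)^d),$$

which is part (a). Together with $H\ge1$, it also gives the lower bound in part (b). □

## E The Crystallographic Index of Navigation Groups

For any group in Theorem 3.2, the map

$$\tau\longmapsto\big(\xi\mapsto\bar\xi\cdot\tau/p\big)$$

embeds $\mathbb F_p^s$ equivariantly in $\operatorname{Hom}(\mathbb Z[\eta]^s,\mathbb T)\cong\mathbb T^{sr}$. Thus $\iota_d(G)\le|B|$ for $d\ge sr$. With the elements of $B$ as coset representatives, the network of Section A has a position readout. This proves the upper bound in Corollary 4.2 and the six-channel claim in Corollary 5.1.

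For the lower bound in Corollary 4.2, suppose $A\ne1$ is $d$-toral in $G_{p,m}$. The cyclotomic polynomial $\Phi_m$ annihilates $R_m$. Since $p\nmid m$, the eigenvalues of $R_m$ modulo $p$ have order exactly $m$. Hence $I-R_m^k$ is invertible modulo $p$ for $0<k<m$.

If $A$ contained an element with a nontrivial rotation part, normality would force it to contain all translations, and it would not be Abelian. So $A\le\mathbb F_p^2$, and $j(A)$ lies in the $p$-torsion subgroup $\mathbb F_p^d$ of $\mathbb T^d$.

Let $\rho\in GL_d(\mathbb Z)$ represent the generator of $C_m$. Then $\rho^m=I$, and $\rho$ has an eigenvalue of order $m$ modulo $p$. Its characteristic polynomial is a product of polynomials $\Phi_k$ with $k\mid m$, whose roots modulo $p$ have order exactly $k$. Hence $\Phi_m$ is a factor, and $d\ge\varphi(m)$.

Therefore $\iota_d(G_{p,m})=|G_{p,m}|$ whenever $d<\varphi(m)$, and Theorem 3.1 completes the proof. □
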